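# Lower Bounds for Symmetric Lifted Inference: An Unconditional Dichotomy for Homomorphism-Closed Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Unconditional lower bounds for query evaluation on probabilistic databases have concerned grounded methods, which compile the lineage of the query. We prove such bounds for lifted methods, modeled as *symmetric circuits*. These must treat all domain elements alike, but their gates may compute arbitrary functions.

Consider a constant-free Boolean query, of any arity, that is closed under homomorphisms or is a Boolean combination of conjunctive queries. Either it is *safe*, and its probability has symmetric arithmetic formulas of polynomial size and constant depth, or every symmetric circuit for its probability has $2^{\Omega(n)}$ gates on a domain of size $n$. The lower bound holds on databases with $O(n)$ facts whose probabilities are multiples of $1/4$.

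We also reduce the permanent to every unsafe query of this kind. With a recent lower bound for the permanent, this gives superpolynomial bounds for arithmetic circuits that have no symmetry. Finally, we determine the unions of conjunctive queries whose failure probability can be approximated within a constant factor by polynomial-size symmetric circuits.

## 1 Introduction

A probabilistic database contains each fact independently with a given probability. The basic task is to compute the probability that a fixed query holds. *Grounded* algorithms pass the lineage of the query to a model counter. *Lifted* algorithms work on whole relations, using joins, aggregation and inclusion–exclusion.

Beame, Li, Roy and Suciu [Beame et al., 2013] proved limits on grounded algorithms without any complexity assumption. They showed that non-hierarchical unions of conjunctive queries (UCQs) need decision-DNNFs of size $2^{\Omega(\sqrt n)}$. Later lower bounds cover SDDs [Beame and Liew, 2015] and, for non-hierarchical conjunctive queries without self-joins, $d$-DNNFs [Mengel and Vinall-Smeeth, 2026]. Such bounds do not constrain lifted algorithms, which can be exponentially faster than compilation to decision-DNNFs [Beame et al., 2014].

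The known classifications for lifted inference are conditional. A UCQ on which the standard rules fail is #P-hard [Dalvi and Suciu, 2012]. In arity two, so is every homomorphism-closed query that is not a UCQ [Amarilli and Ceylan, 2022].

We prove an unconditional classification, with an exponential gap. Take any constant-free query that is homomorphism-closed or is a Boolean combination of conjunctive queries. Either inclusion–exclusion and independence suffice to evaluate it, or no symmetric circuit of subexponential size evaluates it.

**Symmetric Circuits** A computation on relations that does not use an order on the domain unfolds into a symmetric circuit. This includes extensional query plans, iterated plans with arbitrary aggregates, and fixed-point logic with counting [Anderson and Dawar, 2017]. DPLL search chooses among interchangeable variables and need not be symmetric, so our exponential bound is incomparable with the bounds for decision-DNNFs.

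Dawar and Wilsenach [2020] proved exponential lower bounds for symmetric circuits computing the permanent. Dawar, Pago and Seppelt [Dawar et al., 2025] characterized symmetric arithmetic circuits with polynomial-size orbits through homomorphism polynomials. We use the lower bound method of this line of work. Our contribution is to show exactly which queries it applies to.

**Circuits Without Symmetry** Van Bremen and Pote [2026] used a recent lower bound for the permanent to separate DNFs from $d$-Ds, the extension of $d$-DNNFs with unrestricted negation. Their DNF has unbounded width and is not the lineage of a fixed UCQ. From the same permanent bound we obtain a superpolynomial bound for every unsafe query in our class, against all arithmetic circuits and hence against $d$-Ds.

**Techniques** The main step finds a nondegenerate two-spin system inside every unsafe query. For UCQs, we attach to each vertex a database whose type is maximal, which prevents the neighboring gadgets from interacting. Unique factorization of polynomials then shows that two such vertices can be correlated. Maximal types are familiar from the theory of universal graphs [Cherlin et al., 1999]. The argument does not use the hardness proof of Dalvi and Suciu.

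For the remaining queries we follow Amarilli and Ceylan, and supply a dissociation operation that works in every arity.

Section 2 defines safety and symmetric circuits, and Section 3 states the results. Section 4 reduces them to a single hardness property. Sections 5 to 7 establish that property, and Section 8 lists open problems.

## 2 Safe Queries and Symmetric Circuits

**Databases and Queries** Fix a finite vocabulary of maximum arity $r$, with nullary symbols allowed. A *database* is a finite set of facts over an infinite universe of elements. We write $A\to B$ if there is a homomorphism from $A$ to $B$, and $A\sqcup B$ for their union after renaming elements apart.

Queries are Boolean and have no constants. We identify a query, or a class of databases, with its $0/1$ indicator function. A query is *admissible* if it is closed under homomorphisms or is a Boolean combination of conjunctive queries (CQs).

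A probabilistic database $p$ gives a probability to each fact over a finite domain. On the domain $[n]$, the probability $\Pr_p[Q]$ is a multilinear polynomial $P_{Q,n}(p)$.

A *lower class* is a class $\mathcal K$ such that $A\to B\in\mathcal K$ implies $A\in\mathcal K$. Lower classes are the complements of homomorphism-closed queries. A *conflict* is an inclusion-minimal database outside $\mathcal K$. The class is *bounded* if its conflicts have bounded size, that is, if its complement is a UCQ.

A nonempty lower class $\mathcal C$ is *additive* if it is closed under $\sqcup$. Then $\mathcal C(A\sqcup B)=\mathcal C(A)\mathcal C(B)$. Every conflict of an additive class is connected, where two facts are adjacent if they share an element.

**Lemma 2.1.** *Every Boolean combination $Q$ of CQs has a unique finite expansion $Q=\sum c_{\mathcal C}\,\mathcal C$ over distinct bounded additive classes, with nonzero coefficients. For each of these* terms *$\mathcal C$ there are finitely many databases $A_i$ and rationals $\alpha_i$ such that*
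$$\mathcal C(W)=\sum_i\alpha_i\,Q(W\sqcup A_i)\quad\text{for all }W.$$

*Proof.* The query is a Boolean function of connected CQs $h_1,\dots,h_q$. Write it as a multilinear polynomial in the $1-h_j$. Each monomial is a bounded additive class.

Distinct additive classes are distinct characters of the monoid of databases under $\sqcup$. They are linearly independent by the Dedekind–Artin lemma. This gives uniqueness. It also lets us isolate any one term in $Q(W\sqcup A)=\sum c_{\mathcal C}\,\mathcal C(A)\,\mathcal C(W)$ by varying $A$. □

**Safety** Let $\mathcal C$ be bounded and additive. Two facts are *linked* if they are equal or are joined by a chain of conflicts in which consecutive conflicts share a fact. An *anchor* of a fact $t$ is an element that occurs in every fact linked to $t$. The class is *separated* if every non-nullary fact has an anchor.

For each symbol $\mathsf S$ and each nonempty set $I$ of its positions, introduce a symbol $\mathsf S_I$ with those positions removed. Given a database $B$ over these symbols and a fresh element $a$, obtain $a*B$ by putting $a$ in the removed positions. The *residue* of $\mathcal C$ is
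$$\mathcal C'=\{B: a*B\in\mathcal C\}.$$
It is a bounded lower class over a vocabulary of maximum arity $r-1$.

**Definition 2.2.** A Boolean combination of CQs is *safe* if $r=0$, or if each of its terms is separated and has a safe residue. All other queries are *unsafe*.

This is a version of the rules of Dalvi and Suciu that needs no order on the domain.

Safety of a Boolean combination of CQs is decidable. Conflicts can be listed up to renaming, and they determine equality of classes and residues. The pairs $(t,a)$ with $a\in t$ not an anchor form the least set closed under the following rule: include $(t,a)$ if some conflict contains $t$ and a fact $t'$ such that $a\notin t'$ or $(t',a)$ is included. Up to renaming there are finitely many pairs.

**Symmetric Circuits** A circuit on $[n]$ has one input for each fact over $[n]$, and one output gate. Wires may carry labels. Each gate applies an arbitrary real-valued function to the multiset of label–value pairs on its incoming wires. The circuit is *symmetric* if every permutation of $[n]$, acting on the inputs, extends to an automorphism that fixes the output and preserves gate functions and wire labels. Its size is its number of gates.

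An *arithmetic* circuit uses only sums, products and real constants. When no symmetry is required, we take its fan-in to be two.

## 3 Main Results

Throughout, the query is fixed and hidden constants depend on it.

**Theorem 3.1.** *Let $Q$ be admissible.*

1. *If $Q$ is safe, then $P_{Q,n}$ has symmetric arithmetic formulas of constant depth and size $n^{O(1)}$.*
2. *If $Q$ is unsafe, then every symmetric circuit for $P_{Q,n}$ has size $2^{\Omega(n)}$. This holds even if the circuit need only be correct when all probabilities are multiples of $1/4$ and $O(n)$ of them are nonzero.*

**Theorem 3.2.** *Let $Q$ be admissible and unsafe. There is a constant $C$ such that, for $m\ge2$ and $n\ge Cm^2$, an arithmetic circuit of size $s$ for $P_{Q,n}$ yields one of size at most $m^Cs$ for the $m\times m$ permanent. Moreover, computing $\Pr_p[Q]$ for rational $p$ is #P-hard.*

The formulas in Theorem 3.1 can be built and evaluated in polynomial time. So for UCQs our notion of safety agrees with that of Dalvi and Suciu, unless $\#\mathsf P\subseteq\mathsf{FP}$.

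**Lower Bounds for Query Plans** Consider a program that runs for $\tau$ steps on tables indexed by at most $w$ domain elements. It may use joins, equality tests, arbitrary functions of table entries and arbitrary grouped aggregates. With one gate per table entry, it gives a symmetric circuit of size $O(\tau n^w)$. For an unsafe admissible query, a polynomial number of steps therefore requires $w=\Omega(n/\log n)$.

**Examples** Let $h=\exists x\exists y\,\mathsf R(x)\mathsf S(x,y)\mathsf T(y)$, whose lineage is the formula $\Phi_n$ of [Beame et al., 2013]. In the term $\neg h$, the fact $\mathsf S(a,b)$ is linked to both $\mathsf R(a)$ and $\mathsf T(b)$, so $h$ is unsafe. The bound is tight for $h$: summing over the possible relations $\mathsf R$ gives a symmetric circuit of size $2^nn^{O(1)}$.

The same reasoning applies to the disjunction and the conjunction of $\exists x\exists y\,\mathsf R(x)\mathsf S(x,y)$ and $\exists x\exists y\,\mathsf S(x,y)\mathsf T(y)$. The theorem also covers every unbounded Datalog query without constants, negation or inequalities.

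**Lower Bounds Without Symmetry** The $m\times m$ permanent requires arithmetic circuits of size $m^{\Omega((\log m)^{1/3})}$ [Claude, 2026, Theorem 1.1]. We take this statement from [van Bremen and Pote, 2026]. Only the following corollary depends on it.

**Corollary 3.3.** *If $Q$ is admissible and unsafe, then arithmetic circuits for $P_{Q,n}$, and $d$-Ds for the lineage of $Q$ on all facts over $[n]$, have size $n^{\Omega((\log n)^{1/3})}$.*

*Proof.* Apply Theorem 3.2 with $m=\lfloor\sqrt{n/C}\rfloor$. A $d$-D becomes an arithmetic circuit when $\wedge$, $\vee$ and $\neg$ are read as product, sum and $x\mapsto1-x$. □

Thus an admissible query whose probability has polynomial-size arithmetic circuits also has polynomial-size symmetric formulas of constant depth.

**Approximation** The last question of [Beame et al., 2013] concerns the limits of approximate counting. For the probability that a UCQ is false, we obtain a second dichotomy.

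**Theorem 3.4.** *Let $Q$ be a UCQ, and let $\mathcal C_1,\dots,\mathcal C_q$ be the inclusion-maximal terms of $\neg Q$. If all of them are safe, then polynomial-size symmetric formulas approximate $\Pr[\neg Q]$ within a factor $q$. Otherwise, for every fixed $\varepsilon>0$, symmetric circuits that approximate it within a factor $\exp(n^{1-\varepsilon})$ have size $n^{\Omega(\log n)}$.*

## 4 Proofs of the Main Theorems

### 4.1 Safe Queries

We prove Theorem 3.1(1) by induction on $r$. For $r=0$ the probability is a fixed polynomial. For $r>0$, it suffices by Lemma 2.1 to treat a separated class $\mathcal C$ with a safe residue.

Let $W_X$ consist of the facts of the random database $W$ whose set of anchors is exactly $X$. The facts of a conflict all have the same anchors, so
$$\Pr[W\in\mathcal C]=\prod_{X\subseteq[n],\ |X|\le r}\Pr[W_X\in\mathcal C].$$

The factor for $X=\emptyset$ involves only nullary facts. For $a\in X$, every fact of $W_X$ contains $a$. The factor for $X$ is therefore computed by the formula for $\mathcal C'$ on $[n]\setminus\{a\}$, with $0$ substituted for facts that have other anchor sets. Average these formulas over $a\in X$.

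A permutation $\pi$ carries the subformula for $(X,a)$ to the one for $(\pi X,\pi a)$, so the result is symmetric. Each level adds constant depth and multiplies the size by $O(n^r)$. □

### 4.2 Indistinguishable Databases

We use the bijective game of [Hella, 1996] in the following form. Write $p\equiv_k p'$ if there is a relation $\sim$ between tuples from the two domains, with distinct entries and equal length at most $k$, such that:

- **(E1)** The empty tuples are related. Deleting or permuting the same positions in related tuples gives related tuples.
- **(E2)** If $\bar a\sim\bar b$, then $\bar a\mapsto\bar b$ preserves the probability of every fact over $\bar a$.
- **(E3)** If $\bar a\sim\bar b$ have length less than $k$, there is a bijection $\beta$ between the remaining elements with $\bar aa\sim\bar b\beta(a)$ for all $a$.

Disjoint unions preserve $\equiv_k$, by relating tuples part by part. In particular, we may pad both domains with isolated elements.

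The next lemma is the support argument of [Anderson and Dawar, 2017] and [Dawar and Wilsenach, 2020]. We prove it because our gates and arities are unrestricted. We use the following consequence of [Dixon and Mortimer, 1996, Theorem 5.2B]. For large $n$ and $1\le k\le n/4$, a subgroup of $\mathrm{Sym}(n)$ of index less than $\binom nk$ contains $\mathrm{Alt}([n]\setminus S)$ for some $S$ with $|S|<k$.

**Lemma 4.1.** *Let $n$ be large, $1\le k\le n/4$, and $p\equiv_{2k}p'$ on $[n]$. A symmetric circuit with fewer than $\binom nk$ gates has the same output on $p$ and $p'$.*

*Proof.* Merge gates that unfold to the same expression, keeping wire multiplicities. Now $\mathrm{Sym}(n)$ acts on the gates. Say that $\bar a$ *supports* a gate $g$ if $\mathrm{Alt}([n]\setminus\bar a)$ fixes $g$. By the quoted result, every gate has a support of size less than $k$.

CLAIM: If $\bar a$ supports $g$, the permutation $\pi$ is even, and $\bar a\sim\pi\bar a$, then $g(p)=(\pi g)(p')$.

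The output gate has empty support, so the claim implies the lemma. We prove it by induction on the height of $g$.

We may assume $|\bar a|<k$. Indeed, let $S$ be a support of size less than $k$. The complements of $\bar a$ and $S$ overlap, so their alternating groups generate the alternating group of their union. Hence $\bar a\cap S$ is a support, and (E1) applies.

If $g$ is an input, then $\bar a$ contains all elements of its fact, and (E2) gives the claim.

Otherwise, split the children of $g$ into orbits under $\mathrm{Alt}([n]\setminus\bar a)$. Wire labels and multiplicities are constant on each orbit. Consider an orbit $O$, and a member $f$ with support $\bar a\bar c$, where $|\bar c|<k$. For a tuple $\bar u$ of distinct elements, let $f_{\bar u}$ be the image of $f$ under any even permutation taking $\bar a\bar c$ to $\bar u$.

Put $\bar b=\pi\bar a$. As $\bar d$ varies, $f_{\bar a\bar d}$ lists each member of $O$ equally often. As $\bar e$ varies, $f_{\bar b\bar e}$ lists $\pi O$ with the same multiplicity. Iterating (E3) gives a bijection $\bar d\mapsto\bar e$ with $\bar a\bar d\sim\bar b\bar e$. By induction, $f_{\bar a\bar d}(p)=f_{\bar b\bar e}(p')$. So $g$ on $p$ and $\pi g$ on $p'$ receive the same multiset. □

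### 4.3 Hard Queries

Call a query $Q$ *hard* if it has both of the following properties.

- **(H1)** There is a constant $C\ge1$ such that, for every $k\ge1$, some $p\equiv_kp'$ satisfy $\Pr_p[Q]\ne\Pr_{p'}[Q]$. Both have at most $Ck$ elements and at most $Ck$ facts of nonzero probability, and all their probabilities are multiples of $1/4$.
- **(H2)** The conclusions of Theorem 3.2 hold for $Q$.

Hardness is preserved by negation. Sections 5 to 7 prove the following.

**Proposition 4.2.** *A lower class is hard if it is bounded, additive and not separated, or if it is unbounded.*

*Proof of Theorems 3.1(2) and 3.2.* If a term of $Q$ is hard, then so is $Q$. By Lemma 2.1, the probability of the term is a fixed linear combination of probabilities of $Q$, with $A_i$ added at probability $1$. This transfers (H2). It also transfers (H1), since at least one summand must differ between $p$ and $p'$.

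If the residue $\mathcal C'$ is hard, then so is $\mathcal C$. We insert one new element into every fact, which preserves $\equiv_k$.

By induction on $r$ and Proposition 4.2, every unsafe Boolean combination of CQs is hard. Every other unsafe admissible query is the complement of an unbounded lower class, so it is hard too. This proves Theorem 3.2.

Now take $k=\lfloor n/(4C)\rfloor$, apply (H1) with $2k$, and pad to $n$ elements. Lemma 4.1 gives the bound $\binom nk=2^{\Omega(n)}$. □

*Proof of Theorem 3.4.* Let $\mathcal C$ be a maximal term of $\mathcal K=\neg Q$. For each other term, choose a database in $\mathcal C$ but outside that term. Let $A$ be the disjoint union of these databases. Then $\mathcal K(W\sqcup A)=c_{\mathcal C}\,\mathcal C(W)$. Hence $c_{\mathcal C}=1$ and $\mathcal C\subseteq\mathcal K$.

Every member of $\mathcal K$ lies in some term, so $\mathcal K=\bigcup_i\mathcal C_i$. Thus $\sum_i\Pr[\mathcal C_i]$ is within a factor $q$ of $\Pr[\mathcal K]$, which proves the first statement.

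Suppose a maximal term $\mathcal C$ is unsafe. Take $p,p'$ from (H1) for $\mathcal C$, with $k=2\lfloor\gamma\log n\rfloor$. The two probabilities are distinct multiples of $4^{-Ck}$ in $[0,1]$. So their ratio is at least $1+4^{-Ck}$, and possibly infinite.

Take $\lfloor n/(2Ck)\rfloor$ disjoint copies of each database, add $A$ at probability $1$, and pad. The results are still related by $\equiv_k$. For small $\gamma>0$, their values of $\Pr[\mathcal K]$ differ by a factor greater than $\exp(2n^{1-\varepsilon})$. Lemma 4.1 gives the bound $\binom n{k/2}=n^{\Omega(\log n)}$. □

## 5 From Couplings to Lower Bounds

### 5.1 Couplings

A *template* is a database whose elements are divided into *global*, *left*, *right* and *middle* elements. Its facts fall into four parts:

- $G$ has the facts whose elements are all global.
- $L$ has the other facts whose elements are all left or global.
- $R$ has the other facts whose elements are all right or global.
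- $T$ has the rest. Each contains a middle element, or both a left and a right element.

For a simple bipartite graph $H$, we build a database $D_H$. It has one copy of the global elements, a copy of the left or right elements for each left or right vertex, and a copy of the middle elements for each edge. Its facts are $G$, a copy of $L$ or $R$ at each vertex, and a copy of $T$ on each edge. We call these copies *blocks*.

Declare some template facts *fixed*, including all of $G$, and the others *free*. A *world* of $D_H$ consists of all copies of fixed facts, together with a set $F_v$ or $F_{ij}$ of free facts in each block.

**Definition 5.1.** Such a template is a *coupling* for $\mathcal K$ if the following hold for all $H$, with data that do not depend on $H$.

- **(C1)** There is a family $\mathcal L$ such that $F_i\in\mathcal L$ at every left vertex of every world in $\mathcal K$. For some integer weights $w(t)$, exactly two members $L_0,L_1$ of $\mathcal L$ have maximum total weight. The same holds on the right, with $\mathcal R$, $R_0$ and $R_1$.
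- **(C2)** There are families $\mathcal T_{ab}$, for $a,b\in\{0,1\}$, with the following property. A world with $F_i=L_{\sigma_i}$ and $F_j=R_{\sigma_j}$ at all vertices is in $\mathcal K$ if and only if $F_{ij}\in\mathcal T_{\sigma_i\sigma_j}$ on every edge.
- **(C3)** The polynomials $M_{ab}=\sum_{F\in\mathcal T_{ab}}\prod_{t\in F}z_t$ satisfy $M_{00}M_{01}M_{10}\ne0$ and $M_{00}M_{11}\ne M_{01}M_{10}$.

**Lemma 5.2.** *A lower class that has a coupling is hard.*

The proof occupies the rest of this section.

### 5.2 Extracting a Spin System

Let $Z_H(x)$ be the sum, over worlds in $\mathcal K$, of the product of variables $x_t$ for their free facts. Give fixed facts probability $1$, free facts probability $x_t/(1+x_t)$, and all other facts probability $0$. Then
$$Z_H(x)=\Pr[\mathcal K]\cdot\prod_t(1+x_t).\tag{1}$$

Fix positive rationals $z_t$ at which both conditions in (C3) hold. Put $\theta=M_{00}M_{11}/(M_{01}M_{10})$, so $\theta\ne1$. With $0^0=1$, define
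$$S_H(\lambda)=\sum_{\sigma\in\{0,1\}^{V(H)}}\ \prod_v\lambda_v^{\sigma_v}\prod_{ij\in E(H)}\theta^{\sigma_i\sigma_j}.$$

We obtain $S_H$ from $Z_H$ as follows.

1. Substitute $z_t$ for the variables in edge blocks, and $y^{w(t)}$ for those in vertex blocks.
2. Choose one fact in the symmetric difference of $L_0$ and $L_1$. At each left vertex $i$, multiply its variable by $\mu_i$ if it lies in $L_1$, and by $\mu_i^{-1}$ otherwise. Do the same on the right.
3. Take the coefficient of $y^d$, where $d$ is the total weight when every vertex has a set of maximum weight.

By (C1) and (C2), the result is $\sum_\sigma\prod_v\mu_v^{\sigma_v}\prod_{ij}M_{\sigma_i\sigma_j}$, up to a monomial factor. Moreover,
$$M_{ab}=M_{00}\,(M_{10}/M_{00})^a\,(M_{01}/M_{00})^b\,\theta^{ab}.$$
Set $\mu_i=\lambda_i(M_{00}/M_{10})^{\deg i}$ on the left and $\mu_j=\lambda_j(M_{00}/M_{01})^{\deg j}$ on the right. This gives $S_H(\lambda)$ up to a known nonzero monomial factor.

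### 5.3 Proof of (H1)

We use the graphs of [Cai et al., 1992], with a pursuit argument as in [Dawar and Richerby, 2007].

Let $\Gamma=(U,E)$ be a cubic expander on $m=\Theta(k)$ vertices. Such graphs exist for all large even $m$ [Bollobás, 1988]. If $m/k$ is large enough, then for every $S\subseteq U$ with $|S|\le k$, the graph $\Gamma-S$ has a *giant* component with more than $m/2$ vertices. Otherwise expansion would give $\Omega(m-k)$ edges into $S$, while there are at most $3k$.

Let $E(u)$ be the set of three edges at $u$. For $c\in\mathbb F_2^U$, define a bipartite graph $H_c$:

- Its left vertices are the pairs $(u,\alpha)$ with $\alpha\in\mathbb F_2^{E(u)}$ and $\sum_e\alpha_e=c_u$.
- Its right vertices are the pairs $(e,b)$ with $e\in E$ and $b\in\mathbb F_2$.
- The vertices $(u,\alpha)$ and $(e,b)$ are adjacent if $e\in E(u)$ and $\alpha_e\ne b$.

Give these vertices the colors $u$ and $e$, and give the edge between them the color $(u,e)$. In $D_c:=D_{H_c}$, color each free fact by its template fact and the color of its block. Each color has at most four facts. We compare $D_0$ with $D_c$, where $c$ is the indicator of a single vertex, and we let probabilities of free facts depend only on colors.

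**The two databases are indistinguishable.** For $\delta\in\mathbb F_2^E$, put $(\partial\delta)_u=\sum_{e\in E(u)}\delta_e$. Translation by $\delta$ is a color-preserving isomorphism $D_0\to D_{\partial\delta}$.

Give each non-global element a *site* in $U$. Elements belonging to $(u,\alpha)$, and middle elements of its edges, have site $u$. Elements belonging to $(e,b)$ have a fixed endpoint of $e$ as their site. Two properties follow. The action of $\delta$ at site $u$ depends only on its coordinates in $E(u)$. And the part of any $D_{c'}$ induced by the global elements and the sites in $S$ depends only on $c'|_S$.

Let $\bar a$ have set of sites $S$. Put $\bar a\sim\bar b$ if $\bar b$ is the translate of $\bar a$ by some $\delta$ with $\partial\delta=c+\mathbf 1_v$, where $v$ lies in the giant of $\Gamma-S$. Property (E1) holds because the giant grows when $S$ shrinks. Property (E2) holds because $\partial\delta$ and $c$ agree on $S$.

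For (E3), consider each site $u$. Choose a path in $\Gamma-S$ from $v$ to the giant of $\Gamma-(S\cup\{u\})$, and add its edge set to $\delta$ to get $\delta_u$. The path has no edge incident to $S$, so $\delta_u$ still takes $\bar a$ to $\bar b$. Map the elements at site $u$ by $\delta_u$, and fix the global elements. This is the required bijection.

**Their probabilities differ.** Both probabilities are polynomials of degree at most four in each color variable. If they agreed on all multiples of $1/4$ in $[0,1]$, they would be identical. (Kenig and Suciu [2021] use a similar degree argument.) Color classes have the same sizes and degrees in both graphs. So Section 5.2 would give $S_{H_0}=S_{H_c}$ whenever $\lambda_v$ depends only on the color of $v$.

Consider the coefficient in $S_{H_c}$ of the product of all vertex-color variables. It comes from choosing one vertex of each color, and equals
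$$\sum_{\alpha,b}\ \prod_{u\in U}\prod_{e\in E(u)}\left(\frac{1+\theta}2+\frac{1-\theta}2(-1)^{\alpha_{u,e}+b_e}\right).$$

Expand the product over sets $J$ of incidences $(u,e)$. Summing over $b_e$ gives zero unless $J$ contains both incidences of $e$ or neither. Summing over $\alpha_u$ gives zero unless $J$ contains all incidences at $u$ or none. Since $\Gamma$ is connected, only the empty and full sets remain. The coefficient is
$$4^m2^{3m/2}\left[\left(\frac{1+\theta}2\right)^{3m}+(-1)^{\sum_uc_u}\left(\frac{1-\theta}2\right)^{3m}\right].$$
For $H_0$ the second summand has the opposite sign, and it is nonzero because $\theta\ne1$. This proves (H1).

### 5.4 Proof of (H2)

As in [van Bremen and Pote, 2026], we recover permutations as the smallest sets of cells that meet every row and column. Let $H$ have a left vertex for each cell of an $m\times m$ matrix, and a right vertex for each row and each column. Join each cell to its row and its column. Then $D_H$ has $O(m^2)$ elements.

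Set $\lambda_j=-1$ on the right. A row or column with $d$ chosen cells contributes the factor $1-\theta^d$ to $S_H$. This vanishes for $d=0$. So the part of degree $m$ in the cell variables is $(1-\theta)^{2m}$ times the permanent.

A circuit for $P_{\mathcal K,n}$ gives a circuit with divisions for $S_H$, by (1) and interpolation in $y$. Divisions can be removed at a cost polynomial in the degree [Strassen, 1973]. We then substitute $-1$ and extract the homogeneous part. The size grows by a factor $m^{O(1)}$.

For #P-hardness, start from a $0/1$ matrix and keep only the cells that contain $1$. Use one variable for all left vertices and one for all right vertices. Oracle calls at positive rational points determine $S_H$ by interpolation in these two variables and $y$. This yields the permanent, which is #P-hard [Valiant, 1979]. □

## 6 Couplings for Bounded Classes

Let $\mathcal C$ be bounded, additive and not separated, and let $N$ bound the size of its conflicts. We construct a coupling in which every fact is free. Nullary facts play no role here and are omitted.

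### 6.1 A Long Chain

Let $t$ be a fact with no anchor, and let $a\in t$. Some fact $s$ linked to $t$ omits $a$. Swapping $a$ with a fresh element $a'$ fixes $s$, so $t$ is linked to $t[a'/a]$. Replacing elements one at a time, we see that $t$ is linked to a copy $t'$ of itself on disjoint elements.

Take the union of a chain of conflicts from $t$ to $t'$. Glue $\ell=N+1$ copies of it in series, identifying $t'$ in each copy with $t$ in the next and keeping everything else disjoint. Call the result $A$, and its distinguished facts $t_0,\dots,t_\ell$. Let $X$ and $Y$ be the element sets of $t_0$ and $t_\ell$. Then:

- **(A1)** A connected subset of $A$ that meets both $X$ and $Y$ has more than $N$ facts.
- **(A2)** Within $A$, the fact $t_1$ is linked to $t_0$ by conflicts avoiding $Y$, and to $t_\ell$ by conflicts avoiding $X$.

Let $T$ be $A$ without the facts that lie entirely in $X$ or entirely in $Y$. By (A1), every fact of $T$ has an element outside $X\cup Y$.

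### 6.2 Phases

The *type* $\mathrm{tp}(B)$ of a database $B$ over $X$ is the set of databases with at most $N$ facts that map to $B$ by a homomorphism fixing $X$ pointwise. There are finitely many types. A *phase* is an inclusion-maximal type among those of members of $\mathcal C$.

For each phase $\sigma$, choose a witness $W_\sigma\in\mathcal C$ of that type, with fresh elements outside $X$. By maximality,
$$W_\sigma\subseteq B\in\mathcal C\quad\text{implies}\quad\mathrm{tp}(B)=\sigma.\tag{2}$$

**Lemma 6.1.** *If $B\in\mathcal C$, the databases $B$ and $B'$ share only elements of $X$, and $\mathrm{tp}(B')\subseteq\mathrm{tp}(B)$, then $B\cup B'\in\mathcal C$.*

*Proof.* Suppose $C\subseteq B\cup B'$ is a conflict. Then $C\setminus B$ maps to $B$ with $X$ fixed. Together with the identity on $C\cap B$, this gives $C\to B$, which is impossible. □

Let $L=\bigcup_\sigma W_\sigma$, and let $\mathcal L$ consist of its subsets that lie in $\mathcal C$. Define phases $\tau$, witnesses $W_\tau$, the set $R$ and the family $\mathcal R$ over $Y$ in the same way.

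Our template is $L\cup T\cup R$. The elements of $X$ and of $L$ are left, those of $Y$ and of $R$ are right, and the others are middle.

If $F$ is inclusion-maximal in $\mathcal L$, then its type is a phase and it contains the witness of that phase. To see this, choose a phase $\sigma\supseteq\mathrm{tp}(F)$. Lemma 6.1, applied to $W_\sigma$ and $F\setminus W_\sigma$, gives $F\cup W_\sigma\in\mathcal C$. So $W_\sigma\subseteq F$, and (2) applies. Conversely, every phase is the type of some maximal set, by (2).

Define
$$\mathcal T_{\sigma\tau}=\{F\subseteq T: W_\sigma\cup F\cup W_\tau\in\mathcal C\},$$
and let $M_{\sigma\tau}$ be its generating polynomial, as in (C3). Its constant term is $1$, by additivity.

**Lemma 6.2.** *Suppose each vertex set $F_v$ of a world is maximal, with phase $\sigma_v$. The world is in $\mathcal C$ if and only if $F_{ij}\in\mathcal T_{\sigma_i\sigma_j}$ for every edge.*

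*Proof.* The condition is necessary because each $F_v$ contains its witness.

Conversely, suppose the condition holds and the world contains a conflict $C$. Call the copies of $X$ and $Y$ *terminals*. Different blocks share only terminal elements. So a shortest path of facts between the terminals of two different vertices lies in a single edge block. Since $C$ is connected, (A1) shows that it meets the terminal of at most one vertex. Hence $C$ lies in a star, say $F_i\cup\bigcup_jF_{ij}$ for a left vertex $i$.

By (2), each $F_{ij}$ has type contained in $\sigma_i$. The pieces of the star share only the terminal of $i$. Adding them to $F_i$ one at a time, Lemma 6.1 shows that the star is in $\mathcal C$, a contradiction. □

### 6.3 The Phases Interact

**Lemma 6.3.** *The matrix $(M_{\sigma\tau})$ has a nonzero $2\times2$ minor.*

*Proof.* The fact $t_1$ avoids $X\cup Y$ and is a proper part of a conflict. By additivity, its variable occurs in every $M_{\sigma\tau}$. This polynomial is multilinear, so its irreducible factors have disjoint sets of variables. Let $P_{\sigma\tau}$ be the factor containing $z_{t_1}$, scaled to have constant term $1$.

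Suppose all minors vanish. Unique factorization gives, as multisets,
$$\{P_{\sigma\tau},P_{\sigma'\tau'}\}=\{P_{\sigma\tau'},P_{\sigma'\tau}\}.$$
If some row $\sigma$ of $P$ is not constant, then for each $\tau$ we can choose $\tau'$ with $P_{\sigma\tau'}\ne P_{\sigma\tau}$. This forces $P_{\sigma'\tau}=P_{\sigma\tau}$ for all $\sigma'$. So $P_{\sigma\tau}$ is independent of $\sigma$ or independent of $\tau$. By (A2) the two cases are symmetric, and we assume the first.

Fix $\tau$, and let $K\subseteq T$ be the set of facts whose variables occur in $P_{\sigma\tau}$. The factorization has two consequences:

- A set $F\subseteq T$ lies in $\mathcal T_{\sigma\tau}$ exactly when both $F\cap K$ and $F\setminus K$ do.
- Whether a subset of $K$ lies in $\mathcal T_{\sigma\tau}$ does not depend on $\sigma$.

CLAIM: A conflict $C\subseteq A$ that avoids $Y$ and meets $K$ is contained in $K$.

Suppose not. Then $C\setminus K$ and $C\cap K$ are proper subsets of $C$, so both lie in $\mathcal C$. Choose a phase $\sigma\supseteq\mathrm{tp}(C\setminus K)$. Lemma 6.1 and additivity give $(C\cap T)\setminus K\in\mathcal T_{\sigma\tau}$. The facts of $C\setminus T$ lie entirely in $X$ and belong to $C\setminus K$, so they belong to $W_\sigma$.

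In the same way, $C\cap K\in\mathcal T_{\sigma'\tau}$ for some $\sigma'$, and hence $C\cap K\in\mathcal T_{\sigma\tau}$. Therefore $C\cap T\in\mathcal T_{\sigma\tau}$. This puts $W_\sigma\cup C$ in $\mathcal C$, a contradiction that proves the claim.

Since $t_1\in K$, the claim and (A2) give $t_0\in K$. But $t_0\notin T$. □

It remains to select two states on each side. Consider the pointed polyhedron
$$\mathrm{conv}\{\mathbf 1_F:F\in\mathcal L\}-\mathbb R_{\ge0}^{L}.$$
Its vertices are exactly the maximal sets. A maximal set $F$ is the unique optimum for weights $|L|+1$ on $F$ and $1$ elsewhere. A set that can be extended by $t$ is the midpoint of the points $\mathbf 1_F\pm\mathbf 1_{\{t\}}$.

Call two maximal sets *adjacent* if they span an edge of this polyhedron. The graph of vertices and bounded edges of a pointed polyhedron is connected, as the simplex method shows. Each edge is the optimal face for some integer weights, and its only $0/1$ points are its endpoints. So every adjacent pair satisfies (C1). The same holds for $\mathcal R$.

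Index $M$ by maximal sets, through their phases. All its entries are nonzero. If the minor vanished for every adjacent pair of rows and every adjacent pair of columns, then by connectivity all rows would be proportional. This contradicts Lemma 6.3. So some adjacent pairs $L_0,L_1$ and $R_0,R_1$ satisfy (C3), and Lemma 6.2 gives (C2). With Lemma 5.2, this proves the first case of Proposition 4.2.

## 7 Couplings for Unbounded Classes

Let $\mathcal K$ be an unbounded lower class. The plan of this section, including the minimal tight pattern and the two cases at the end, is due to Amarilli and Ceylan [2022] in arity two. Lemma 7.1 is the step that extends it to every arity.

Fix a template $A$ with parts $G,L,R,T$. Label the vertices and edges of a bipartite graph $H$ by subsets of $L$, $R$ and $T$. This describes a subset of $D_H$, in which we always include $G$. A graph homomorphism that preserves sides and only enlarges labels gives a homomorphism of these databases.

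Write $\langle L',T',R'\rangle$ for a single labeled edge, and $+$ for disjoint union of labeled graphs. The *dissociation* of $A=\langle L,T,R\rangle$ is
$$A^\circ=\langle L,T,\emptyset\rangle+\langle\emptyset,T,R\rangle.$$
Always $A^\circ\to A$. The template is *tight* if $A\notin\mathcal K$ and $A^\circ\in\mathcal K$.

**Lemma 7.1.** *An unbounded lower class has a tight template.*

*Proof.* Suppose there is none, and let $A\notin\mathcal K$. Write $a\le b$ if every fact containing $a$ contains $b$. Call $A$ *hierarchical* if any two elements of a fact are comparable.

Suppose $x$ and $y$ share a fact and are incomparable. Make an element middle if it is below both, left if it is below only $x$, right if it is below only $y$, and global otherwise. Then $T$ consists of the facts containing both $x$ and $y$. This template is not tight, so $A^\circ\notin\mathcal K$.

If $a\le b$ in $A$, then any copies of $a$ and $b$ that share a fact in $A^\circ$ satisfy the same relation. This is clear when $b$ is global. Otherwise $a$ is not global either. Its copy then occurs in only one of the two summands, and that summand has only one copy of $b$. In addition, the copies of $x$ and $y$ in each summand are now comparable.

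Let $d(t)$ count the incomparable pairs in a fact $t$. A fact outside $T$ has one copy, whose value of $d$ is no larger. A fact in $T$ has two copies, both with smaller $d$. So $\sum_t3^{d(t)}$ decreases. Repeating the step, we reach a hierarchical $A^*\notin\mathcal K$ with $A^*\to A$.

There are finitely many hierarchical databases up to homomorphic equivalence, by induction on $r$. In a connected non-nullary one, an element with a maximal set of facts occurs in every fact. The database therefore has the form $a*B$, with $B$ hierarchical and of smaller arity. A general one is equivalent to a union of pairwise inequivalent components.

So every $A\notin\mathcal K$ contains a homomorphic image of one of finitely many databases outside $\mathcal K$. Thus $\mathcal K$ is bounded, a contradiction. □

Choose a tight template $A$ that minimizes $|T|$, and then $|L|+|R|$. The sets $L$, $R$ and $T$ are nonempty, since otherwise $A\to A^\circ$. Remove one fact $f_L$, $f_R$, $f_T$ from each to get $L^-$, $R^-$, $T^-$. A vertex is *on* if its label is $L$ or $R$, and *off* if it is $L^-$ or $R^-$. An edge is *full* if its label is $T$, and *reduced* if it is $T^-$.

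**Lemma 7.2.** *Let $B$ have left vertices $x,x'$ and right vertices $y,y'$, with $x,y$ on and $x',y'$ off. Let $xy'$ and $x'y$ be full edges, and let $xy$ and $x'y'$ be reduced edges. Then $B\in\mathcal K$.*

*Proof.* Any edge of a labeled graph defines a new template, by making global all elements that do not belong to that edge or its endpoints. Dissociating this template replaces the edge by two pendant edges with the same label, whose new endpoints have empty labels.

Suppose $B\notin\mathcal K$. By minimality of $|T|$, we stay outside $\mathcal K$ when we dissociate the two reduced edges. The pendant edges fold onto the full ones, so
$$\langle L,T,R^-\rangle+\langle L^-,T,R\rangle\notin\mathcal K.$$
By minimality of $|L|+|R|$, we stay outside $\mathcal K$ when we dissociate these two edges as well. But the result maps to $A^\circ\in\mathcal K$. □

For odd $q$, let $J_q$ be the path of $q$ full edges whose ends are on and whose inner vertices are off. We have $J_1=A\notin\mathcal K$.

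**Case 1: $J_q\notin\mathcal K$ and $J_{q+2}\in\mathcal K$ for some $q$.** Use $J_q$ as the template. Its end vertices supply the left and right elements, and all other non-global elements are middle. Only $f_L$ and $f_R$ at the ends are free. A world is then a subdivision of $H$ in which the original vertices may be on or off.

If an edge of $H$ has both ends on, the world contains $J_q$ and is outside $\mathcal K$.

Otherwise, the on vertices on the left are at distance at least $3q\ge q+2$ from those on the right. Number the vertices of $J_{q+2}$ as $0,\dots,q+2$, starting from its left end. Send a vertex at distance $d\le q+2$ from the on left vertices to $d$. Send every other vertex to $q+1$ or $q+2$, according to its side. This is a homomorphism, so the world is in $\mathcal K$.

We obtain a coupling with zero weights, $M_{00}=M_{01}=M_{10}=1$ and $M_{11}=0$.

**Case 2: $J_q\notin\mathcal K$ for every odd $q$.** Consider any graph whose vertices are on or off and whose edges are full or reduced. It is outside $\mathcal K$ exactly when a path of full edges joins an on left vertex to an on right vertex.

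Indeed, such a path contains some $J_q$. If there is no such path, send the vertices reachable by full edges from on left vertices to $x$ and $y'$. Send all others to $x'$ and $y$. This maps the graph to $B\in\mathcal K$.

Use as the template a path $y_0,x,y,x_0$, with $y_0$ and $x_0$ on. Non-global elements of the first edge and its endpoints are left. Those of the last edge and its endpoints are right. The middle elements of the central edge remain middle. The free facts are $f_L$ at $x$, $f_R$ at $y$, and the three copies of $f_T$.

The two free facts of a vertex block cannot both occur in a world in $\mathcal K$. Unit weights therefore give (C1), with the two singletons as states. Call the state $0$ if the vertex is an on left vertex or is joined to one by a full edge within its block, and $1$ otherwise.

A world with these states is in $\mathcal K$ exactly when no full edge of $H$ joins different states. So $M_{00}=M_{11}=1+z$ and $M_{01}=M_{10}=1$, and we have a coupling.

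With Lemma 5.2, this completes the proof of Proposition 4.2. □

## 8 Conclusions and Open Problems

For constant-free queries that are homomorphism-closed or are Boolean combinations of CQs, inclusion–exclusion and independence are complete for symmetric computation. When they fail, symmetric circuits need exponential size, whatever their gates compute.

Several questions remain. Does the exponential gap extend to universal sentences with negation and equality, such as those used in weighted first-order model counting [Gribkoff et al., 2014]? Does it hold when all nonzero probabilities equal $1/2$? Can the bound for $d$-Ds in Corollary 3.3 be made exponential? A step in that direction would be an exponential bound for every unsafe query against decision-DNNFs that call symmetric circuits at their leaves.

## References

[Amarilli and Ceylan, 2022] Amarilli, A. and Ceylan, İ. İ. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *Logical Methods in Computer Science*, 18(1). arXiv:1910.02048.

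[Anderson and Dawar, 2017] Anderson, M. and Dawar, A. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 60(3).

[Beame et al., 2013] Beame, P., Li, J., Roy, S., and Suciu, D. Lower bounds for exact model counting and applications in probabilistic databases. In *UAI*. arXiv:1309.6815.

[Beame et al., 2014] Beame, P., Li, J., Roy, S., and Suciu, D. Model counting of query expressions: Limitations of propositional methods. In *ICDT*. arXiv:1312.4125.

[Beame and Liew, 2015] Beame, P. and Liew, V. New limits for knowledge compilation and applications to exact model counting. In *UAI*. arXiv:1506.02639.

[Bollobás, 1988] Bollobás, B. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9(3).

[Cai et al., 1992] Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4).

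[Cherlin et al., 1999] Cherlin, G., Shelah, S., and Shi, N. Universal graphs with forbidden subgraphs and algebraic closure. *Advances in Applied Mathematics*, 22(4).

[Claude, 2026] Claude. VP ≠ VNP over every field. Anthropic formal-math repository.

[Dalvi and Suciu, 2012] Dalvi, N. and Suciu, D. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM*, 59(6).

[Dawar et al., 2025] Dawar, A., Pago, B., and Seppelt, T. Symmetric algebraic circuits and homomorphism polynomials. arXiv:2502.06740.

[Dawar and Richerby, 2007] Dawar, A. and Richerby, D. The power of counting logics on restricted classes of finite structures. In *CSL*.

[Dawar and Wilsenach, 2020] Dawar, A. and Wilsenach, G. Symmetric arithmetic circuits. arXiv:2002.06451.

[Dixon and Mortimer, 1996] D. Dixon, J. and Mortimer, B. *Permutation Groups*. Springer.

[Gribkoff et al., 2014] Gribkoff, E., Van den Broeck, G., and Suciu, D. Understanding the complexity of lifted inference and asymmetric weighted model counting. In *UAI*. arXiv:1405.3250.

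[Hella, 1996] Hella, L. Logical hierarchies in PTIME. *Information and Computation*, 129(1).

[Kenig and Suciu, 2021] Kenig, B. and Suciu, D. A dichotomy for the generalized model counting problem for unions of conjunctive queries. In *PODS*.

[Mengel and Vinall-Smeeth, 2026] Mengel, S. and Vinall-Smeeth, H. New compilation lower bounds for lineages. arXiv:2612.18629.

[Strassen, 1973] Strassen, V. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264.

[Valiant, 1979] Valiant, L. G. The complexity of computing the permanent. *Theoretical Computer Science*, 8(2).

[van Bremen and Pote, 2026] van Bremen, T. and Pote, Y. DNFs and d-Ds are superpolynomially separated. arXiv:2612.05167.
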